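\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}

\title{Stable embedding of bandlimited graph diffusion fields\\ via two tangent lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

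\begin{document}
\maketitle

\begin{abstract}
A bandlimited signal that diffuses over a graph can be recovered from a few random readings in space and time. Huang, Needell and Tang proved this for three sampling regimes. They deduced their stable embedding theorem from Tropp's matrix Chernoff inequality, whose proof rests on Lieb's concavity theorem. In this paper, we give a short, self-contained proof of the embedding theorem with the same hypotheses and constants. It uses neither Lieb's theorem nor the Golden--Thompson inequality. For symmetric $H$ and $0\preceq X\preceq I$, the function $h(s)=\tr e^{H+sX}$ satisfies $0\le h''\le h'$, so it is convex in $s$ and concave in $e^s$. The two resulting tangent lines let us replace the random samples by their means, one at a time.
\end{abstract}

\section{Introduction}

\subsection{Random space-time sampling over graphs}
Data on a network often change while they are being measured. When the law of change is known, readings taken at later times can make up for a shortage of sensors. The basic model is heat diffusion on a graph with Laplacian $L$,
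\[
\frac{d}{dt}\bx_t=-L\bx_t .
\]
The initial state is assumed to be $k$-bandlimited, that is, a combination of the first $k$ eigenvectors of $L$. One reads some entries of the state at $T$ equally spaced times and asks whether they determine the initial state stably.

Huang, Needell and Tang \cite{HNT} studied three random ways to choose the readings. The sensors may be placed once and left there, they may be placed afresh at each time, or vertex--time pairs may be drawn directly. The main theorem of that paper \cite[Theorem 4.6]{HNT} covers all three. It says that $3\delta^{-2}\nu^2\log(2k/\epsilon)$ draws (at each time, in the second regime) give a stable embedding with sampling distortion $\delta$ and failure probability at most $\epsilon$. Here $\nu$ is a coherence parameter. The recovery guarantees of \cite{HNT} are deterministic consequences of this theorem.

\subsection{Summary of contributions}
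We prove this theorem from first principles; it is Theorem~\ref{thm:main} below. As in \cite{HNT}, the task is to control the eigenvalues of a sum of independent random matrices $X$ with $0\preceq X\preceq I$. Our argument for this is the chain
\begin{equation}\label{eq:chain}
\E\tr e^{H+sX}\;\le\;\tr e^{H}+(e^s-1)\tr\big(e^H\,\E X\big)\;\le\;\tr e^{H+(e^s-1)\E X},
\end{equation}
valid for every fixed symmetric $H$ and every real $s$. The first step says that a concave function of one real variable lies below its tangent. The second says that a convex function lies above its tangent. One second derivative gives both. Applying \eqref{eq:chain} once per draw removes all the randomness, and Markov's inequality ends the proof.

The route taken in \cite{HNT} goes through \cite{Tropp}. It needs Lieb's concavity theorem, the operator monotonicity of the logarithm, and the monotonicity of the trace exponential. None of these is used here. From matrix theory we need the spectral theorem and the formula for the derivative of the exponential, and we derive the latter. A single argument covers both tails and all three regimes.

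Section~\ref{sec:related} compares this proof with earlier ones. Sections~\ref{sec:prelim} and~\ref{sec:sampling} give the setting and the statements, and Section~\ref{sec:rec} records the consequences for recovery. All proofs are in Section~\ref{sec:proofs}.

\section{Related work}\label{sec:related}

\subsection{Dynamical sampling and bandlimited graph signals}
The exchange of spatial samples for temporal ones was studied by Aldroubi, Davis and Krishtal \cite{ADK}. For static graph signals, Puy, Tremblay, Gribonval and Vandergheynst \cite{PTGV} introduced the graph weighted coherence and proved the case $T=1$ of Theorem~\ref{thm:main}. The framework of \cite{HNT} has since been extended to sparse signals \cite{HLTY} and to affine dynamics \cite{GH}. Our reduction to a sum of random matrices is that of \cite{PTGV,HNT}, written once for the three regimes. The simplification lies in the analysis of the sum.

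\subsection{Concentration of sums of random matrices}
Bounding eigenvalues through $\E\tr e^{sY}$ is the idea of Ahlswede and Winter \cite{AW}. They used the Golden--Thompson inequality $\tr e^{B+C}\le\tr(e^Be^C)$. Their Chernoff bound is for identically distributed summands, so it covers regimes 1 and 3 but not regime 2. Oliveira \cite{Ol09,Ol10} treated unequal summands by keeping a compensating matrix inside the exponent, again with Golden--Thompson; see also \cite{KKS}. Tropp \cite{Tropp} obtained the general matrix Chernoff inequality from Lieb's theorem \cite{Lieb}, which also underlies the account of matrix concentration in the recent survey \cite{Survey}. We replace summands one at a time as Oliveira and Tropp do, in the manner of Lindeberg.

Some earlier arguments avoid both of these trace theorems. The symmetrization argument of \cite{Elem} estimates expected norms. Closer to our work, Mackey, Jordan, Chen, Farrell and Tropp \cite{MJCFT} combine Stein's exchangeable pairs, a mean value trace inequality and a differential inequality for the moment generating function. Their Theorem 4.1 yields the constant $3$ in regimes 1 and 3, where the means of the summands are multiples of the identity. In regime 2 they need not be, and the direct estimate $(X-X')^2\preceq2(X+X')$ of the conditional variance gives $4+2\delta$ in place of $3$. Our proof needs no exchangeable pair or conditional variance, and unequal means cost nothing.

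The individual inequalities in \eqref{eq:chain} are known. The second is Klein's inequality (see \cite{Carlen}). The first is the basic step in the analysis of matrix multiplicative weights \cite{TRW,AK}, where it is derived from Golden--Thompson. The inequality between the two outer terms follows from Lieb's theorem as in \cite[Corollary 3.3 and Lemma 5.8]{Tropp}. Our bound on the second derivative is an infinitesimal form of \cite[Lemma 3.4]{MJCFT}. What we have not seen elsewhere is the observation that the two tangent lines given by $0\le h''\le h'$ fit together and replace Lieb's theorem in the Chernoff bound with no loss.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Graph operators and bandlimited diffusion fields}
Let $L$ be the normalized Laplacian of an undirected weighted graph with $n$ vertices. It has orthonormal eigenvectors $\bu_1,\dots,\bu_n$ with eigenvalues $0\le\sigma_1\le\dots\le\sigma_n$. For a time step $\Delta t>0$, the evolution operator $A=e^{-\Delta tL}$ has the same eigenvectors. Its eigenvalues $\lambda_\ell=e^{-\Delta t\sigma_\ell}$ satisfy $\lambda_1\ge\dots\ge\lambda_n>0$.

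\begin{definition}
Let $1\le k\le n$ and $U_k=(\bu_1,\dots,\bu_k)$. The \emph{$k$-bandlimited signals} are the elements of $\spn(U_k)$. The \emph{diffusion field} of $\bx\in\R^n$ over $T\ge1$ times is
\[
\pi_{A,T}(\bx)=\big[\bx^\top,(A\bx)^\top,\dots,(A^{T-1}\bx)^\top\big]^\top\in\R^{Tn}.
\]
Its entry $i+tn$ is the value at vertex $i$ and time $t\in\{0,\dots,T-1\}$.
\end{definition}

\subsection{Notation}
We mostly keep the notation of \cite{HNT}. Put
\[
f_T(\lambda)=\Big(\sum_{t=0}^{T-1}\lambda^{2t}\Big)^{1/2},\qquad
\widetilde U_{k,T}=\Big(\frac{\pi_{A,T}(\bu_1)}{f_T(\lambda_1)},\dots,\frac{\pi_{A,T}(\bu_k)}{f_T(\lambda_k)}\Big)\in\R^{Tn\times k}.
\]
We write $[d]=\{1,\dots,d\}$. The symbol $\|\cdot\|_2$ is the Euclidean norm of a vector or the operator norm of a matrix. For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite. For an index set $c$, the subvector $\bz(c)$ and the submatrix $V(c,:)$ consist of the entries and rows indexed by $c$.

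\section{Sampling of $k$-bandlimited diffusion fields}\label{sec:sampling}

\subsection{The three sampling regimes}
All draws below are independent and made with replacement. As in \cite{HNT}, all sampling distributions have positive entries.

\begin{definition}[\cite{HNT}]\label{def:regimes}
The readings are chosen in one of the following ways.
\begin{enumerate}
\item \textbf{Fixed sensors.} Draw $m$ vertices from a distribution $\bp^{(1)}$ on $[n]$, and read each of them at all $T$ times.
\item \textbf{Moving sensors.} For each time $t$, draw $m_t$ vertices from a distribution $\bp^{(2)}_t$ on $[n]$, and read them at time $t$.
\item \textbf{Vertex--time pairs.} Draw $m$ indices from a distribution $\bp^{(3)}$ on $[Tn]$, and read those entries.
\end{enumerate}
In regime $j$, the matrix $S_j$ maps a vector in $\R^{Tn}$ to the list of its readings, with repetitions. The matrices $P_{\Omega^{(j)}}$ and $W_j$ are diagonal and are indexed by the readings \cite[Table 4.1]{HNT}. The entry of $P_{\Omega^{(j)}}$ is the probability of the vertex or index that was drawn. The entry of $W_j$ is $1/m$ for $j=1,3$, and $1/m_t$ for a reading at time $t$ when $j=2$. We abbreviate $Q_j=P_{\Omega^{(j)}}^{-1/2}W_j^{1/2}$.
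\end{definition}

The regimes have a common form, shown in Table~\ref{tab:cells}. A single draw reveals a set of entries $c\subset[Tn]$, which we call a \emph{cell}. The cells are grouped into \emph{pools} $\mathcal C_r$. From pool $r$ we draw cells $c_{r,1},\dots,c_{r,m_r}$ according to a distribution $p_r$. In each regime \emph{the cells of all the pools together partition $[Tn]$}, and
\begin{equation}\label{eq:energy}
\|Q_jS_j\bz\|_2^2=\sum_r\sum_{a=1}^{m_r}\frac{\|\bz(c_{r,a})\|_2^2}{m_r\,p_r(c_{r,a})}
\qquad\text{for all }\bz\in\R^{Tn}.
\end{equation}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|l|c|c|c|}
\hline
Regime & Pools & Cells of a pool & $p_r(c)$ & $m_r$ & $\nu_r$\\ \hline
1 & one & $\{i,i+n,\dots,i+(T-1)n\}$, $i\in[n]$ & $\bp^{(1)}(i)$ & $m$ & $\nu^{k,T}_{1,\bp^{(1)}}$\\ \hline
2 & one for each $t$ & $\{i+tn\}$, $i\in[n]$ & $\bp^{(2)}_t(i)$ & $m_t$ & $\nu^{k,T}_{2,\bp^{(2)}}(t)$\\ \hline
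3 & one & $\{i\}$, $i\in[Tn]$ & $\bp^{(3)}(i)$ & $m$ & $\nu^{k,T}_{3,\bp^{(3)}}$\\ \hline
\end{tabular}
\caption{The three regimes in terms of cells and pools.}\label{tab:cells}
\end{table}

\begin{definition}
The \emph{spectral graph weighted coherence} of pool $r$ is
\[
\nu_r=\max_{c\in\mathcal C_r}\frac{\|\widetilde U_{k,T}(c,:)\|_2}{\sqrt{p_r(c)}} .
\]
\end{definition}

These are exactly the coherences of \cite[Definition 4.4]{HNT}. The last column of Table~\ref{tab:cells} gives their names there.

\subsection{Properties of the trace exponential}
The following lemma contains all the matrix analysis that we need.

\begin{lemma}[Two tangent lines]\label{lem:tangent}
Let $H$ and $X$ be real symmetric $k\times k$ matrices with $0\preceq X\preceq I$. For every $s\in\R$,
\[
\tr e^H+s\tr(e^HX)\;\le\;\tr e^{H+sX}\;\le\;\tr e^H+(e^s-1)\tr(e^HX).
\]
\end{lemma}

Both bounds are affine in $X$, so they pass through expectations. This leads to the next statement.

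\begin{proposition}\label{prop:sum}
Let $X_1,\dots,X_N$ be independent random real symmetric $k\times k$ matrices with $0\preceq X_i\preceq I$, and let $Y=\sum_iX_i$.
\begin{itemize}
\item[(a)] For every $s\in\R$, we have $\E\tr e^{sY}\le\tr e^{(e^s-1)\E Y}$.
\item[(b)] If $\E Y=\mu I$ and $\delta\in(0,1)$, then
$\mathbb P\{\|Y-\mu I\|_2>\delta\mu\}\le2k\,e^{-\mu\delta^2/3}$.
\end{itemize}
\end{proposition}

\subsection{The stable embedding theorem}
We can now state the main theorem.

\begin{theorem}[{\cite[Theorem 4.6]{HNT}}]\label{thm:main}
Let $\delta,\epsilon\in(0,1)$ and $j\in\{1,2,3\}$. Assume that
\begin{align*}
m&\ge\frac3{\delta^2}\Big(\nu^{k,T}_{j,\bp^{(j)}}\Big)^2\log\frac{2k}{\epsilon}&&\text{if }j=1,3,\\
m_t&\ge\frac3{\delta^2}\Big(\nu^{k,T}_{2,\bp^{(2)}}(t)\Big)^2\log\frac{2k}{\epsilon}\quad\text{for }t=0,\dots,T-1&&\text{if }j=2 .
\end{align*}
Then, with probability at least $1-\epsilon$, all $\bx\in\spn(U_k)$ simultaneously satisfy
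\begin{equation}\label{eq:embed}
(1-\delta)f_T^2(\lambda_k)\|\bx\|_2^2\le
\big\|P_{\Omega^{(j)}}^{-1/2}W_j^{1/2}S_j\pi_{A,T}(\bx)\big\|_2^2
\le(1+\delta)f_T^2(\lambda_1)\|\bx\|_2^2 .
\end{equation}
\end{theorem}

\begin{remark}
We add two comments on the scope of the proof.
\begin{itemize}
\item The only property of the cells that it uses is that they partition $[Tn]$. It therefore covers other designs as well, such as sensors that are moved after every few time steps.
\item Proposition~\ref{prop:sum}(a) gives the whole matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, after rescaling the summands. Bound the right side by $k$ times its largest eigenvalue, and apply Markov's inequality with $s=\log(1\pm\delta)$. For complex Hermitian matrices, write $|X(i,l)|^2$ for $X(i,l)^2$ in the proof of Lemma~\ref{lem:tangent}.
\end{itemize}
\end{remark}

\section{Reconstruction from noisy space-time samples}\label{sec:rec}
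For completeness we record how \eqref{eq:embed} gives the recovery guarantees \cite[Theorems 5.1 and 5.2]{HNT}. This deduction follows \cite{PTGV,HNT}, and it plays no part in the proof of Theorem~\ref{thm:main}.

Let $\bx\in\spn(U_k)$ and $\by=S_j\pi_{A,T}(\bx)+\be$, where $\be$ is an arbitrary noise vector. Put
\[
J(\bz)=\|Q_j(S_j\pi_{A,T}(\bz)-\by)\|_2^2,\qquad \eta=\|Q_j\be\|_2,\qquad \kappa=\sqrt{1-\delta}\,f_T(\lambda_k).
\]

\begin{corollary}\label{cor:rec}
On the event of Theorem~\ref{thm:main}, the following hold for all such $\bx$ and $\be$.
\begin{itemize}
\item[(i)] The minimizer $\bx^*$ of $J$ over $\spn(U_k)$ satisfies $\|\bx^*-\bx\|_2\le\eta/\kappa$. If $\be=S_j\pi_{A,T}(\bx')$ with $\bx'\in\spn(U_k)$, then also $\|\bx^*-\bx\|_2\ge\eta/(\sqrt{1+\delta}\,f_T(\lambda_1))$.
\item[(ii)] Let $k<n$, $\gamma>0$ and $M_{\max}\ge\|Q_jS_j\|_2$. Let $g$ be a polynomial that is nonnegative and nondecreasing on $[0,\infty)$, with $g(\sigma_{k+1})>0$. Let $\bx^*$ minimize $J(\bz)+\gamma\bz^\top g(L)\bz$ over $\R^n$. Put $\alpha^*=U_kU_k^\top\bx^*$, $\beta^*=\bx^*-\alpha^*$ and $\rho=\eta+\sqrt{\gamma g(\sigma_k)}\,\|\bx\|_2$. Then
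\[
\|\beta^*\|_2\le\frac{\rho}{\sqrt{\gamma g(\sigma_{k+1})}},\qquad
\|\alpha^*-\bx\|_2\le\frac1\kappa\Big(\eta+\rho+\frac{M_{\max}f_T(\lambda_{k+1})\,\rho}{\sqrt{\gamma g(\sigma_{k+1})}}\Big).
\]
\end{itemize}
\end{corollary}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Put $B=H+sX$ and $h(s)=\tr e^B$. For any $k\times k$ matrix $C$, integrating the derivative of $\tau\mapsto e^{\tau C}e^{(1-\tau)B}$ gives $e^C-e^B=\int_0^1e^{\tau C}(C-B)e^{(1-\tau)B}\,d\tau$. Taking $C=H+s'X$ with $s'\to s$ gives Duhamel's formula
\[
\frac{d}{ds}e^B=\int_0^1e^{\tau B}Xe^{(1-\tau)B}\,d\tau .
\]
Hence $h'(s)=\tr(e^BX)$. Differentiate once more, and evaluate the trace in an orthonormal basis in which $B$ is diagonal, with entries $b_1,\dots,b_k$:
\[
h''(s)=\int_0^1\tr\big(e^{\tau B}Xe^{(1-\tau)B}X\big)\,d\tau
=\sum_{i,l}X(i,l)^2\int_0^1e^{\tau b_i+(1-\tau)b_l}\,d\tau .
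\]
The last integral is positive. By convexity of the scalar exponential it is at most $(e^{b_i}+e^{b_l})/2$. Since $X$ is symmetric and $X^2\preceq X$, we get
\[
0\le h''(s)\le\sum_i(X^2)(i,i)\,e^{b_i}\le\sum_iX(i,i)\,e^{b_i}=h'(s).
\]
So $h$ is convex. The function $u\mapsto h(\log u)$ is concave on $(0,\infty)$, because its second derivative is $(h''-h')(\log u)/u^2$. The tangent lines at $s=0$ and at $u=1$ give
\[
h(0)+s\,h'(0)\le h(s)\le h(0)+(e^s-1)\,h'(0). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
(a) Fix a symmetric $H$. Take expectations in the upper bound of Lemma~\ref{lem:tangent} for $X_i$. Then apply the lower bound to $\E X_i$, which also lies between $0$ and $I$, with $e^s-1$ in place of $s$. This gives \eqref{eq:chain}:
\[
\E\tr e^{H+sX_i}\le\tr e^H+(e^s-1)\tr(e^H\,\E X_i)\le\tr e^{H+(e^s-1)\E X_i}.
\]
For $0\le i\le N$, let
\[
Z_i=s\sum_{l\le i}X_l+(e^s-1)\sum_{l>i}\E X_l .
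\]
For $i\ge1$, the matrix $H=Z_i-sX_i$ is independent of $X_i$, and $H+(e^s-1)\E X_i=Z_{i-1}$. Conditioning on $H$ therefore gives $\E\tr e^{Z_i}\le\E\tr e^{Z_{i-1}}$. Since $Z_N=sY$ and $Z_0=(e^s-1)\E Y$, part (a) follows.

(b) For $|s|\le1$, the exponential series gives $e^s-1-s\le(e-2)s^2\le\frac34s^2$. Multiplying (a) by $e^{-s\mu}$, we obtain
\[
\E\tr e^{s(Y-\mu I)}\le k\,e^{\mu(e^s-1-s)}\le k\,e^{3\mu s^2/4}\qquad(|s|\le1).
\]
Take $s=2\delta/3$. If $\|Y-\mu I\|_2>\delta\mu$, then $\tr e^{s(Y-\mu I)}+\tr e^{-s(Y-\mu I)}>e^{s\delta\mu}$. By Markov's inequality, this has probability at most $2k\,e^{3\mu s^2/4-s\delta\mu}=2k\,e^{-\mu\delta^2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $A^t\bu_\ell=\lambda_\ell^t\bu_\ell$, the vectors $\pi_{A,T}(\bu_\ell)$ are orthogonal and have norms $f_T(\lambda_\ell)$. These norms are nonincreasing in $\ell$. Thus $V=\widetilde U_{k,T}$ satisfies $V^\top V=I$, and
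\begin{equation}\label{eq:pi}
\|\pi_{A,T}(\bx)\|_2^2=\sum_{\ell=1}^nf_T^2(\lambda_\ell)\,(\bu_\ell^\top\bx)^2\qquad\text{for all }\bx\in\R^n .
\end{equation}

Let $\mu=3\delta^{-2}\log(2k/\epsilon)$. In every regime, the hypothesis says that $m_r\ge\mu\nu_r^2$ for each pool $r$. To the draw $c=c_{r,a}$ attach the matrix
\[
X_{r,a}=\frac{\mu}{m_r\,p_r(c)}\,V(c,:)^\top V(c,:),
\]
and let $Y$ be the sum of these matrices. They are independent and positive semidefinite, with norms at most $\mu\nu_r^2/m_r\le1$. Because the cells partition $[Tn]$,
\[
\E Y=\mu\sum_r\sum_{c\in\mathcal C_r}V(c,:)^\top V(c,:)=\mu V^\top V=\mu I .
\]
By Proposition~\ref{prop:sum}(b), we have $\|Y-\mu I\|_2\le\delta\mu$ with probability at least $1-2ke^{-\mu\delta^2/3}=1-\epsilon$.

Suppose that this event occurs, and let $\bx\in\spn(U_k)$. Then $\pi_{A,T}(\bx)=V\bw$ for some $\bw\in\R^k$. By \eqref{eq:energy}, the middle term of \eqref{eq:embed} equals $\bw^\top Y\bw/\mu$, so it lies between $(1-\delta)\|\bw\|_2^2$ and $(1+\delta)\|\bw\|_2^2$. By \eqref{eq:pi}, the number $\|\bw\|_2^2=\|\pi_{A,T}(\bx)\|_2^2$ lies between $f_T^2(\lambda_k)\|\bx\|_2^2$ and $f_T^2(\lambda_1)\|\bx\|_2^2$. This proves \eqref{eq:embed}.
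\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
Write $\Phi=Q_jS_j\pi_{A,T}$, so that $J(\bz)=\|\Phi(\bz-\bx)-Q_j\be\|_2^2$.

(i) The vector $\Phi(\bx^*-\bx)$ is the orthogonal projection of $Q_j\be$ onto $\Phi(\spn(U_k))$. Its norm is at most $\eta$, with equality when $\be=S_j\pi_{A,T}(\bx')$. Both claims follow from \eqref{eq:embed} applied to $\bx^*-\bx$.

(ii) The objective is at most $\rho^2$ at $\bx$, so each of its two nonnegative terms is at most $\rho^2$ at $\bx^*$. The penalty term is at least $\gamma g(\sigma_{k+1})\|\beta^*\|_2^2$, which gives the first bound. From $J(\bx^*)\le\rho^2$, \eqref{eq:embed} and \eqref{eq:pi} we get
\[
\kappa\|\alpha^*-\bx\|_2\le\|\Phi(\alpha^*-\bx)\|_2\le\rho+\eta+\|\Phi\beta^*\|_2
\le\rho+\eta+M_{\max}f_T(\lambda_{k+1})\|\beta^*\|_2 .
\]
Inserting the first bound gives the second.
\end{proof}

\end{document}
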